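# Jamming of a trust region interior point algorithm with Powell's damped BFGS update

Claude

*Autonomous unpublished manuscript*

*Blocage d'un algorithme de points intérieurs à région de confiance par la mise à jour de BFGS amortie de Powell*

**Abstract.** The trust region interior point algorithm of Bonnans and Pola requires convex quadratic models, even for a nonconvex cost. We show that its global convergence is lost if these models come from Powell's damped BFGS update. Suppose that the cost has negative slope along the initial steepest descent ray, that this ray leaves the feasible polytope through the interior of a facet, and that the curvature along the ray is negative there. If the radii stay in a compact subset of $(0,1-1/\sqrt5)$ and the initial matrix is a large enough multiple of the identity, the iterates converge to a point arbitrarily close to the exit point, whether or not it is stationary. For costs with negative definite Hessian in dimension at least two, and for a planar quadratic program with a single KKT point, almost every starting point thus leads to a non-KKT limit once the initial matrix is large enough. For a facet with one active constraint, the bound on the radius is sharp for this kind of failure.

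**Résumé.** Nous montrons que la mise à jour de BFGS amortie peut faire converger l'algorithme de Bonnans et Pola vers un point non stationnaire d'une facette, sous des hypothèses de descente et de courbure négative, lorsque la matrice initiale est assez grande. Nous déterminons le rayon critique de ce phénomène.

**Keywords.** Trust region, interior points, damped BFGS update, negative curvature, jamming.

## 1 Introduction

This paper concerns the generation of the quadratic models in an interior point method for linearly constrained optimization. The method, due to Bonnans and Pola [2], minimizes a model with positive semidefinite Hessian $M_k$ over a Dikin ellipsoid, and then backtracks. Its global and local theory both assume that $\{M_k\}$ is bounded, and leave the construction of $M_k$ to the user. The customary way to get convex models of a nonconvex cost from gradients is Powell's damped BFGS update [12]. We ask whether that update may be used here.

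The algorithm descends from those of Dikin [6], Ye and Tse [17] and Bonnans and Bouhtou [1]; see also Monteiro and Wang [10]. The closest earlier observation known to us is that of Powell [13], who found that damping can produce very ill-conditioned matrices in successive quadratic programming. For unconstrained BFGS, Dai [4], Mascarenhas [9] and Diao [5] construct smooth functions on which particular runs fail. Liu et al. [7] treat the DFP method, and Xie [16] obtains a nonstationary limit for BFGS on a polyhedral function. For interior point methods, the failure found by Mascarenhas [8] relies on degeneracy and very long steps, and that of Wächter and Biegler [15] on infeasible iterates.

We find a failure that needs neither a tailored cost, nor a special starting point, nor degeneracy. Let $\kappa$ be the damping parameter, for which Powell's value is $0.2$. Assume that the radii are bounded away from $0$ and uniformly below $1-\sqrt\kappa$, and that the first search ray descends all the way to a facet, where it has negative curvature. If the initial matrix is scaled by a large enough factor, the algorithm follows this ray and never turns. This holds in every dimension $\ge2$, and occurs on problems that the algorithm would solve if the initial matrix were never updated. We also prove that the bound on the radius cannot be improved for this behaviour. We do not claim that larger radii ensure convergence; see Remark 3.1.

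The constant has a simple explanation. When the true curvature along the step is negative and the model curvature is small, damping multiplies the curvature of the model in a direction *parallel to the facet* by almost $1/\kappa$. Meanwhile an ellipsoid of radius $\delta$ shortens the steps by the factor $1-\delta$. The model curvature along the step is then multiplied by about $\kappa/(1-\delta)^2$. If this ratio is below one, the same situation recurs at every iteration.

Section 2 describes the algorithm and our hypotheses. The failure is proved and illustrated in Section 3, and Section 4 contains the converse.

## 2 The algorithm

The problem to be solved is

$$(P)\qquad \min f(x);\quad Ax=b;\quad x\ge0,$$

with $f:\mathbb R^n\to\mathbb R$ of class $C^3$. The feasible set $F$ is assumed bounded, the set $F^\circ:=\{x\in F;\ x>0\}$ nonempty, and $E:=\ker A$ of dimension at least 2. For $x\in F$ put

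$$I(x):=\{i;\ x_i=0\},\qquad T(x):=\{d\in E;\ d_i=0,\ i\in I(x)\}.$$

We call $x$ *stationary on its face* if $\nabla f(x)$ is orthogonal to $T(x)$. Every KKT point has this property. We write $X_k:=\operatorname{diag}(x^k)$.

**Algorithm 1.**

0) Take $x^0\in F^\circ$, a symmetric matrix $M_0\succ0$, numbers $\beta,\gamma,\kappa\in(0,1)$ and $0<\delta_-\le\delta_+<1$. Set $k\leftarrow0$.

1) Pick any $\delta_k\in[\delta_-,\delta_+]$. Let $d^k$ be the solution, and $-\Delta_k$ the value, of
$$\min_d\ \nabla f(x^k)^\top d+\tfrac12d^\top M_kd;\quad Ad=0;\quad \|X_k^{-1}d\|\le\delta_k .$$
Stop if $d^k=0$.

2) Let $\rho_k$ be the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ with
$$f(x^k)-f(x^k+\rho d^k)\ge\gamma\rho\Delta_k. \tag{2.1}$$
Put $s^k:=\rho_kd^k$, $x^{k+1}:=x^k+s^k$ and $y^k:=\nabla f(x^{k+1})-\nabla f(x^k)$.

3) Let $R_k:=(s^k)^\top y^k/(s^k)^\top M_ks^k$. Take $\theta_k:=1$ if $R_k\ge\kappa$, and $\theta_k:=(1-\kappa)/(1-R_k)$ otherwise. With $z^k:=\theta_ky^k+(1-\theta_k)M_ks^k$, put
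$$M_{k+1}:=M_k-\frac{M_ks^k(M_ks^k)^\top}{(s^k)^\top M_ks^k}+\frac{z^k(z^k)^\top}{(s^k)^\top z^k}. \tag{2.2}$$
Increase $k$ by one and return to 1.

Steps 1 and 2 are those of [2]. Step 3 is Powell's update, which keeps $M_k$ positive definite. Theorem 2.1 of [2] says that, for any *bounded* sequence of positive semidefinite $M_k$, all limit points are stationary on their faces. If moreover $f$ has at most one stationary point on each set $\{Ax=b,\ x_I=0\}$, and the active constraints are linearly independent, it gives convergence to a KKT point.

Only the restriction of the quadratic form $M_k$ to $E$ matters, and this restriction obeys (2.2) with $y^k$ projected on $E$. We therefore regard all model matrices as operators on $E$. Let $g(x)$ be the projection of $\nabla f(x)$ on $E$, and $g^k:=g(x^k)$. There is a multiplier $\nu_k\ge0$, which vanishes unless $\|X_k^{-1}d^k\|=\delta_k$, such that

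$$g^k+M_kd^k+\nu_kX_k^{-2}d^k\ \perp\ E. \tag{2.3}$$

Consequently

$$-(g^k)^\top d^k=(d^k)^\top M_kd^k+\nu_k\delta_k^2 . \tag{2.4}$$

We shall take $M_0=\Lambda\hat M$, where $\hat M\succ0$ is fixed and $\Lambda$ is large. The iterates are the same as for the initial matrix $\hat M$ and the cost $f/\Lambda$. So this covers the usual choice $M_0=I$ for a cost of small magnitude.

Suppose that $g^0\ne0$, put $\hat d:=-\hat M^{-1}g^0$, and let $x^\sharp$ be the last point of $F$ on the ray $x^0+\mathbb R_+\hat d$. Our hypotheses involve this ray only:

**(R1)** $x^\sharp$ lies in the relative interior of a facet of $F$.

**(R2)** $\nabla f(x)^\top\hat d<0$ for all $x\in[x^0,x^\sharp]$.

**(R3)** $\hat d^\top\nabla^2f(x^\sharp)\hat d<0$.

Under (R1), set $m:=|I(x^\sharp)|$ and $T:=T(x^\sharp)$. Then $T$ is a hyperplane of $E$, and $m=1$ if the active constraints are linearly independent. A subscript $T$ denotes orthogonal projection on $T$.

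Fix $i_0\in I(x^\sharp)$. On $\{Ax=b\}$, the $m$ coordinates indexed by $I(x^\sharp)$ are positive multiples of $x_{i_0}$. We measure the distance to the facet by $t_k:=x^k_{i_0}$. Let $u^\sharp$ be the positive multiple of $\hat d$ with $u^\sharp_{i_0}=-1$, so that $x^\sharp=x^0+t_0u^\sharp$. For $\varepsilon>0$ define

$$U:=\{u\in E;\ u_{i_0}=-1,\ \|u-u^\sharp\|\le\varepsilon\},\qquad \Omega:=\{x^0+\tau u;\ 0\le\tau\le t_0,\ u\in U\}.$$

Iteration $k$ is called *aligned* if $x^k\in\Omega$ and $d^k=h_ku^k$ with $h_k>0$ and $u^k\in U$. The segment $[x^k,x^k+d^k]$ is then contained in the thin cone $\Omega$.

## 3 Jamming on a facet

**Theorem 3.1.** *Assume (R1)–(R3) and*

$$\delta_+<\sqrt m\,(1-\sqrt\kappa). \tag{3.1}$$

*There is $c_0>0$ such that, for every small enough $\varepsilon>0$ and all $\Lambda\ge\Lambda_0(\varepsilon)$, every run of Algorithm 1 from $x^0$ with $M_0=\Lambda\hat M$ has the following properties.*

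*(i) The run is infinite, all iterations are aligned, and $x^k$ converges to a point $x^\infty$ of the facet with $\|x^\infty-x^\sharp\|\le\varepsilon t_0$.*

*(ii) $\rho_k=1$ for large $k$, and $\xi^\top M_k\xi\ge c_0\Lambda\|\xi\|^2$ for all $k$ and all $\xi\in T$.*

*(iii) If $x^\sharp$ is not stationary on its face, then neither is $x^\infty$, and $\|M_k\|\to\infty$.*

The proof rests on three lemmas, for which we first fix some notation. Put $r:=1-\delta_+/\sqrt m$, so that (3.1) means $r^2>\kappa$. The ellipsoid constraint gives $|d^k_{i_0}|\le(1-r)t_k$, hence $t_k\ge r^kt_0$.

If $\varepsilon$ is small, there is $a>0$ such that, for $x\in\Omega$ and $u\in U$,

$$x_i\ge a\ \ (i\notin I(x^\sharp)),\qquad g(x)^\top u\le-a,\qquad u^\top\nabla^2f(x)u\le-a\ \text{ if }x_{i_0}\le a. \tag{3.2}$$

We fix such an $\varepsilon$. The letter $C$ denotes positive constants that do not depend on $k$, on $\Lambda$, or on the choice of the radii. By (3.2), $\|(X_k^{-2}d)_T\|\le C\|d\|$ when $x^k\in\Omega$.

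At an aligned iteration we have $f(x^k+\rho d^k)-f(x^k)\le\rho(g^k)^\top d^k+C\rho^2h_k^2$, while $-(g^k)^\top d^k\ge\max(\Delta_k,ah_k)$. So (2.1) holds whenever $\rho h_k\le1/C$, and

$$\rho_kh_k\ge\min(h_k,1/C). \tag{3.3}$$

Let $B_k:T\to T$ be the restriction of the form $M_k$ to $T$, and put $|\xi|_k^2:=\xi^\top B_k^{-1}\xi$. Let $q^k$ minimize $q^\top M_kq$ over $\{q\in E;\ q_{i_0}=-1\}$, and let $b_k$ be the minimum. Thus $(M_kq^k)_T=0$.

Whenever $d^k=h_ku^k$ with $h_k>0$ and $u^k_{i_0}=-1$, set

$$w^k:=-(M_ku^k)_T,\qquad c_k:=(u^k)^\top M_ku^k.$$

From the definition of $q^k$ and from (2.3),

$$u^k-q^k=-B_k^{-1}w^k,\qquad c_k=b_k+|w^k|_k^2, \tag{3.4}$$

$$w^k=g^k_T/h_k+\nu_k(X_k^{-2}u^k)_T. \tag{3.5}$$

At an aligned iteration put also

$$\eta^k:=\frac{y^k}{\rho_kh_k}=\int_0^1\nabla^2f(x^k+\tau s^k)u^k\,d\tau,\qquad \zeta^k:=\theta_k\eta^k_T-(1-\theta_k)w^k .$$

Then $\|\eta^k\|\le C$. The update gives $(M_{k+1}u^k)_T=\zeta^k$ and
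$$(u^k)^\top M_{k+1}u^k=c_k^+:=\max\big(\kappa c_k,(u^k)^\top\eta^k\big).$$
Therefore

$$B_{k+1}=B_k-\frac{w^k(w^k)^\top}{c_k}+\frac{\zeta^k(\zeta^k)^\top}{c_k^+}, \tag{3.6}$$

$$u^k-q^{k+1}=B_{k+1}^{-1}\zeta^k,\qquad c_k^+=b_{k+1}+|\zeta^k|_{k+1}^2 . \tag{3.7}$$

Finally, $\det M_k$ is a fixed multiple of $b_k\det B_k$, so the determinant formula for the BFGS update reads

$$b_{k+1}\det B_{k+1}=(c_k^+/c_k)\,b_k\det B_k. \tag{3.8}$$

The first lemma locates the solution of the subproblem.

**Lemma 3.1.** *Let $\tau_k:=\min(t_k,1/b_k)$. There is $C$ with the following property. If $x^k\in\Omega$, $q^k\in U$, $B_k\succeq\lambda I$ with $\lambda\ge C$, and $|g^k_T|_k^2\le\tau_k/C$, then $d^k=h_ku^k$ with $u^k_{i_0}=-1$ and*

$$h_k\ge\tau_k/C,\qquad |w^k|_k\le C\big(|g_T^k|_k/\tau_k+\lambda^{-1/2}\big).$$

**Proof.** At the point $hq^k+\xi$, with $\xi\in T$, the model equals

$$h(g^k)^\top q^k+\tfrac12b_kh^2+(g_T^k)^\top\xi+\tfrac12\xi^\top B_k\xi\ \ge\ h(g^k)^\top q^k-\tfrac12|g^k_T|_k^2 .$$

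For a large enough constant $C_1\ge1/a$, the point $(\tau_k/C_1)q^k$ lies in the ellipsoid, and its model value is at most $-a\tau_k/(2C_1)$. If $|g_T^k|_k^2\le a\tau_k/(2C_1)$, it follows that $h_k:=-d^k_{i_0}$ satisfies

$$-h_k(g^k)^\top q^k\ge a\tau_k/(4C_1).$$

Since $a\le-(g^k)^\top q^k\le C$, we get $h_k\ge\tau_k/C$.

By (2.4) and the boundedness of $F$, $\nu_k\le C\|d^k\|\le C$. By (3.4), $\|u^k\|\le C+\lambda^{-1/2}|w^k|_k$. Hence (3.5) gives

$$|w^k|_k\le|g_T^k|_k/h_k+C\lambda^{-1/2}+C\lambda^{-1}|w^k|_k .$$

For large $\lambda$ the last term is absorbed by the left side. ∎

The second lemma provides a set of states from which the algorithm cannot escape. Fix $\kappa'\in(\kappa,r^2)$, and then $L>0$ so large that

$$\chi_0:=\frac{\kappa'}{r^2}+\frac1{Lr^2(1-\kappa')}<1 .$$

With $p^k:=g^k_T/t_k$ and $v^k:=(\nabla^2f(x^k)q^k)_T$, define

$$V_k:=|p^k-v^k/r|_k^2+L|v^k|_k^2+\frac{b_k}{1-\kappa'}+t_k^2 . \tag{3.9}$$

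To estimate $V_{k+1}$ we bound a Riccati-type update by inserting a suboptimal gain. This device is borrowed from Kalman filtering; see for instance [14].

**Lemma 3.2.** *There are $\lambda_*,V_*>0$ and $\chi<1$ with the following property. If $x^k\in\Omega$, $\|q^k-u^\sharp\|\le\varepsilon/2$, $B_k\succeq\lambda_*I$ and $V_k\le V_*$, then iteration $k$ is aligned, $\rho_k=1$, and*

$$B_{k+1}\succeq(1-CV_k)B_k,\qquad \|q^{k+1}-q^k\|\le C\sqrt{V_k},\qquad V_{k+1}\le\chi V_k .$$

**Proof.** We drop the index $k$, and write $\langle\cdot,\cdot\rangle$ for the scalar product of the norm $|\cdot|=|\cdot|_k$. The symbol $o(\cdot)$ refers to the limit $V_*\to0$, $\lambda_*\to\infty$, and is uniform in everything else. Note that $V$ is bounded above and below by constant multiples of $|p|^2+|v|^2+b+t^2$.

a) *The step.* We have $\tau=t$ and $|g_T|^2=t^2|p|^2=o(t)$. Lemma 3.1 gives

$$\sigma:=h/t\in[1/C,\,1-r],\qquad |w|=o(1).$$

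By (3.4) the iteration is aligned. As $t\le a$, the cost is concave on $[x,x+d]$, so $f(x)-f(x+d)\ge-g^\top d\ge\Delta$ and $\rho=1$. Moreover $u^\top\eta\le-a$, whence

$$c^+=\kappa c,\qquad \theta=\frac{(1-\kappa)c}{c-u^\top\eta}\le\frac ca .$$

Put $\pi:=\sigma w$. By (2.4), $\nu\le Ct$, and (3.5) gives $\|\pi-p\|\le Ct$. Thus $|\pi-p|\le Ct\lambda_*^{-1/2}=o(\sqrt V)$. In particular $c=b+|\pi|^2/\sigma^2\le CV$.

b) *The matrix.* Fix $\omega\in(0,1)$ with $(1-\omega)/\kappa>1/\kappa'$. We have

$$\zeta\zeta^\top\succeq(1-\omega)(1-\theta)^2ww^\top-\omega^{-1}\theta^2\eta_T\eta_T^\top .$$

Since $\theta\le c/a=o(1)$, relation (3.6) yields

$$B_{k+1}\succeq B+(1/\kappa'-1)\,ww^\top/c-Cc\,I.$$

Let $c':=b+|\pi|^2$, so that $c'\ge\sigma^2c$. Taking $\lambda_*\ge1$, we obtain

$$B_{k+1}\succeq(1-CV)\tilde B,\qquad \tilde B:=B+\frac{1-\kappa'}{\kappa'c'}\,\pi\pi^\top . \tag{3.10}$$

This proves the first inequality of the lemma. With (3.8) it also gives $b_{k+1}\le\kappa'b$.

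By (3.4) and (3.7), $\|u-q\|+\|q^{k+1}-u\|\le C\sqrt V$, which proves the second inequality. As $\nabla^2f$ is Lipschitz on $F$, we deduce that $\|\eta_T-v\|+\|v^{k+1}-v\|\le C\sqrt V$. Hence

$$|\eta_T-v|+|v^{k+1}-v|=o(\sqrt V).$$

c) *The decrease of $V$.* Let $r':=1-\sigma\ge r$ and $\mu:=1/r-\sigma/r'$. Then $0<\mu\le1/r-1/C$. We have $t_{k+1}=r't$ and $p^{k+1}=(p+\sigma\eta_T)/r'$. So, in the norm $|\cdot|$,

$$p^{k+1}-v^{k+1}/r=\pi/r'-\mu v+o(\sqrt V).$$

For all $\xi\in T$ and $\ell\in\mathbb R$,

$$\xi^\top\tilde B^{-1}\xi\le|\xi-\ell\pi|^2+\ell^2\frac{\kappa'c'}{1-\kappa'} . \tag{3.11}$$

Indeed, write $\xi^\top\xi'=(\xi-\ell\pi)^\top\xi'+\ell\pi^\top\xi'$ with $\xi'=\tilde B^{-1}\xi$, and apply the Cauchy–Schwarz inequality.

We use (3.11) twice, together with $|\pi|^2\le c'$. For $\xi=\pi/r'-\mu v$ and $\ell=(1-\kappa')/r'$ it gives

$$\xi^\top\tilde B^{-1}\xi\le\frac{\kappa'}{r^2}c'-\frac{2\kappa'\mu}{r'}\langle\pi,v\rangle+\mu^2|v|^2 .$$

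Next let $\psi:=1/r-\kappa'\mu/r'$, which lies in $(0,1/r)$. For $\xi=v$ and $\ell=\psi/L$ it gives

$$L\,v^\top\tilde B^{-1}v\le L|v|^2-2\psi\langle\pi,v\rangle+\frac{c'}{Lr^2(1-\kappa')} .$$

Adding these bounds and using (3.10), we find

$$V_{k+1}\le\chi_0c'-\frac2r\langle\pi,v\rangle+(L+\mu^2)|v|^2+\frac{\kappa'b}{1-\kappa'}+r'^2t^2+o(V).$$

On the other hand, by (3.9),

$$V=|\pi|^2-\frac2r\langle\pi,v\rangle+(L+r^{-2})|v|^2+\frac b{1-\kappa'}+t^2+o(V).$$

The cross terms cancel in the difference, and

$$V-V_{k+1}\ge(1-\chi_0)c'+(r^{-2}-\mu^2)|v|^2+(1-r'^2)t^2-o(V)\ge V/C .\qquad∎$$

The third lemma shows that the run reaches these states.

**Lemma 3.3.** *There is $\lambda_0>0$ with the following property. Given $V^\circ>0$, if $\Lambda$ is large enough, every run has an index $k_1$ such that the iterations $k<k_1$ are aligned, $B_k\succeq2\lambda_0\Lambda I$ for $k\le k_1$, $\|q^{k_1}-u^\sharp\|\le\varepsilon/4$, and $V_{k_1}\le V^\circ$.*

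**Proof.** After rescaling $\hat M$ and $\Lambda$, we may assume that $(u^\sharp)^\top\hat Mu^\sharp=1$. We shall choose an integer $N$, then an integer $K$, and finally $\Lambda$. Constants written $C$ depend on none of them, and constants written $C_N$ may depend on $N$.

a) *The first $K$ iterations.* Put

$$\hat M_k:=\hat M-(1-\kappa^k)\hat Mu^\sharp(\hat Mu^\sharp)^\top,$$

so that $\hat M_ku^\sharp=\kappa^k\hat Mu^\sharp$. We claim that, for each fixed $k$, $x^k\to x^0$ and $M_k/\Lambda\to\hat M_k$ as $\Lambda\to\infty$, uniformly in the radii, and that the earlier iterations are aligned for large $\Lambda$.

Assume this at index $k$. The minimizer of the model on $E$ is $(\kappa^{-k}\hat d+o(1))/\Lambda$. It lies inside the ellipsoid, so it is $d^k$, and the iteration is aligned. Since $c_k/\Lambda\to\kappa^k$ and $\eta^k$ is bounded, $R_k\to0$ and $\theta_k\to1-\kappa$. Passing to the limit in (2.2) gives the claim at index $k+1$.

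The matrices $\hat M_k$ decrease to a positive semidefinite matrix with kernel $\mathbb Ru^\sharp$. Their restrictions to $T$ are therefore $\succeq8\lambda_0I$ for some $\lambda_0>0$. By the identities (3.4), applied to $\hat M_k$ and $u^\sharp$, the analogues of $q^k$ and $b_k$ for $\hat M_k$ are $u^\sharp+O(\kappa^k)$ and $\kappa^k+O(\kappa^{2k})$. So for every large $K$, and then $\Lambda$ large, the first $K$ iterations are aligned and

$$B_k\succeq4\lambda_0\Lambda I\ \ (k\le K),\qquad \|q^K-u^\sharp\|\le\varepsilon/8,\qquad \tfrac12\Lambda\kappa^K\le b_K\le2\Lambda\kappa^K. \tag{3.12}$$

b) *The intermediate iterations.* Define $k_0$ by $\kappa<\Lambda\kappa^{k_0}\le1$, and put $k_1:=k_0+2N$. For large $\Lambda$ we have $k_0\ge K$. Let $H$ bound $|u^\top\nabla^2f(x)u|$ on $\Omega\times U$. We prove by induction that, for $K\le k\le k_1$, all earlier iterations are aligned and

$$B_k\succeq2\lambda_0\Lambda I,\qquad \|q^k-u^\sharp\|\le\varepsilon/4,\qquad \tfrac14\Lambda\kappa^k\le b_k\le4\Lambda\kappa^k+2H. \tag{3.13}$$

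Suppose this holds up to an index $k<k_1$. Using $t_k\ge r^kt_0$ and $\Lambda\kappa^k\ge\kappa^{2N+1}$, we get

$$e_k:=\frac1{\Lambda b_k\tau_k^2}\le\frac{b_k}\Lambda+\frac1{\Lambda b_kt_k^2}\le C_N\kappa^k+\frac{4(\kappa/r^2)^k}{(\Lambda\kappa^k)^2t_0^2}\le C_N\Big(\frac\kappa{r^2}\Big)^k .$$

Since $\kappa<r^2$, the sum of these bounds over $k\ge K$ is as small as we wish when $K$ is large.

As $b_k\tau_k\le1$, we have $1/(\Lambda\tau_k)\le e_k$, hence $|g_T^k|_k^2\le C/\Lambda\le Ce_k\tau_k$. Lemma 3.1 applies. Together with $\tau_k\le t_0$ and (3.4), it gives

$$|w^k|_k^2\le\frac C{\Lambda\tau_k^2}=Ce_kb_k,\qquad \|u^k-q^k\|\le\frac C{\Lambda\tau_k}\le Ce_k .$$

So iteration $k$ is aligned. By (3.6),

$$B_{k+1}\succeq(1-|w^k|_k^2/c_k)B_k\succeq(1-Ce_k)B_k.$$

Consequently $|\zeta^k|_{k+1}^2\le C(|w^k|_k^2+1/\Lambda)\le C/(\Lambda\tau_k^2)$. From (3.4) and (3.7) we obtain

$$\|q^{k+1}-q^k\|\le Ce_k,\qquad \left|\frac{b_{k+1}}{\max(\kappa b_k,(u^k)^\top\eta^k)}-1\right|\le Ce_k. \tag{3.14}$$

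Take $K$ so large that our bound on $e_j$ ensures, over $K\le j\le k$,
$$\sum Ce_j\le\varepsilon/8,\qquad \prod(1-Ce_j)\ge\tfrac12,\qquad \prod(1+Ce_j)\le2.$$
Starting from (3.12), the preceding estimates then give (3.13) at index $k+1$.

c) *The last $2N$ iterations.* For $k_0\le k<k_1$ we have $b_k\le4+2H$, so $\tau_k\ge t_k/C$. By Lemma 3.1 and (3.3), $t_{k+1}\le(1-1/C)t_k$.

If $N$ is large, it follows that $t_k\le(1-1/C)^Nt_0\le a$ for $k_0+N\le k\le k_1$. At the last $N$ iterations we then have $(u^k)^\top\eta^k<0$, and (3.14) gives $b_{k_1}\le2\kappa^N(4+2H)$. We fix $N$ so that the last two terms of $V_{k_1}$ add up to at most $V^\circ/2$, and then fix $K$ as in a) and b).

The first two terms of $V_{k_1}$ are at most
$$\frac{C}{\Lambda t_{k_1}^2}\le C_N(\kappa/r^2)^{k_1},$$
which tends to $0$ as $\Lambda\to\infty$. ∎

**Proof of Theorem 3.1.** With the constants of Lemma 3.2, choose $V^\circ\le V_*$ so small that

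$$\sum_{j\ge0}C\chi^jV^\circ\le\tfrac12,\qquad \sum_{j\ge0}C\sqrt{\chi^jV^\circ}\le\varepsilon/4 .$$

Take $\Lambda$ as in Lemma 3.3, with $\lambda_0\Lambda\ge\lambda_*$. By induction Lemma 3.2 applies at every $k\ge k_1$, with

$$B_k\succeq\lambda_0\Lambda I,\qquad \|q^k-u^\sharp\|\le\varepsilon/2,\qquad V_k\le\chi^{k-k_1}V^\circ.$$

Thus all iterations are aligned and (ii) holds.

Since $\|s^k\|\le Ct_k\le C\sqrt{V_k}$, the iterates converge to a point $x^\infty\in\Omega$ with $x^\infty_{i_0}=0$. This is (i).

If $g(x^\sharp)_T\ne0$ and $\varepsilon$ is small, then $g(x^\infty)_T\ne0$. As $|g^k_T|_k=t_k|p^k|_k\to0$, we must have $\|B_k\|\to\infty$, which is (iii). ∎

We now show that the hypotheses hold on large sets. Call $x^0$ *bad for $\hat M$* if, for all large enough $\Lambda$, every run from $x^0$ with $M_0=\Lambda\hat M$ converges to a point that is not a KKT point.

**Corollary 3.1.** *Let $\delta_+<1-\sqrt\kappa$.*

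*(i) If $\nabla^2f(x)$ is negative definite on $E$ for all $x\in F$, then for every $\hat M\succ0$ almost every $x^0\in F^\circ$ is bad.*

*(ii) Let $\bar x$ be a KKT point in the relative interior of a facet, with $g(\bar x)\ne0$. Suppose that $\nabla^2f(\bar x)$ is positive definite on $T(\bar x)$ but not positive semidefinite on $E$. Then, for some $\hat M\succ0$, almost every $x^0\in F^\circ$ near $\bar x$ is bad.*

**Proof.** (i) The vector $g$ vanishes at no more than one point of $F$, and elsewhere in $F^\circ$ both (R2) and (R3) hold. The relative interior of each facet contains at most one point that is stationary on its face. So $x^0$ is bad unless $x^\sharp$ belongs to one of finitely many affine subspaces of codimension 2 in $\{Ax=b\}$.

Write such a subspace as $\Pi(x-\tilde x)=0$, with $\Pi:E\to\mathbb R^2$ onto. The map

$$(x,\tau)\mapsto\Pi\big(x-\tau\hat M^{-1}g(x)-\tilde x\big)$$

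is a submersion on $F^\circ\times(0,\infty)$, because $\hat M-\tau\nabla^2f(x)$ is positive definite on $E$. Its zero set is a manifold of dimension $\dim E-1$, whose projection on $F^\circ$ is a null set.

(ii) Choose $u\in E$ with $u^\top\nabla^2f(\bar x)u<0$. Then $u\notin T(\bar x)$, so we may assume $g(\bar x)^\top u<0$. Since $\bar x$ is a KKT point, $u$ points out of $F$. Choose $\hat M\succ0$ with $\hat Mu=-g(\bar x)$. Hypotheses (R1)–(R3) then hold for $x^0$ near $\bar x$.

The map $x^0\mapsto x^\sharp$ extends smoothly across the facet and is the identity on it. It is therefore a submersion onto the facet near $\bar x$, and the preimage of $\bar x$ is a curve. As $\bar x$ is an isolated stationary point of the facet, all nearby points of $F^\circ$ off this curve are bad. ∎

**Example 3.1.** Consider the following problem, put in the form $(P)$ by means of two slack variables:

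$$\min\ 2x_1-\tfrac12x_1^2+\tfrac12(x_2-1)^2;\qquad 0\le x_1\le1;\quad 0\le x_2\le2 .$$

Its only KKT point is $(0,1)$. Linear independence, strict complementarity and the strong second-order condition hold there. By Theorem 2.1 of [2], the iterates converge to it for every bounded sequence of positive semidefinite $M_k$, for instance $M_k\equiv\Lambda I$.

Take $\hat M=I$. From an interior point $(x_1,x_2)$ the ray has direction $-(2-x_1,\ x_2-1)$. The curvature in this direction is $(x_2-1)^2-(2-x_1)^2<0$. The ray leaves the box through the edge $x_1=0$, at

$$x_2^\sharp=1+(x_2-1)\frac{2-2x_1}{2-x_1}.$$

So, if $\delta_+<1-\sqrt\kappa$, *every interior point with $x_2\ne1$ is bad*. For a fixed radius, dominated convergence shows that the proportion of starting points that fail with $M_0=\Lambda I$ tends to 1 as $\Lambda\to\infty$. By Theorem 3.1(ii), the runs described there even satisfy the sufficient curvature condition of [2] when $\Lambda$ is large.

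**Remark 3.1.** In Example 3.1, replace $x_1$ by $m$ variables, each with the same cost term and bounds, and give them equal initial values. By symmetry they remain equal. The run is then that of the problem in which these equalities are imposed, where $m$ coordinates vanish on the facet. For $\kappa=0.2$ and $m=4$, condition (3.1) holds for all $\delta_+<1$. Hence, on a five-dimensional box, failure occurs from symmetric starting points for every $\delta_+<1$.

## 4 Sharpness of the bound on the radius

We now show that the behaviour described in Theorem 3.1 disappears if the strict inequality in (R3) is reversed, or if the radii lie above the bound (3.1). For a fixed radius, $m=1$ and $\kappa=0.2$, the critical radius is thus exactly $1-1/\sqrt5\approx0.553$.

**Theorem 4.1.** *Let $M_0\succ0$ be arbitrary.*

*(i) If an infinite run converges to a point that is not stationary on its face, and $d^k\to0$, then $\limsup_k\|d^k\|^{1/k}\ge\sqrt\kappa$.*

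*(ii) Assume (R1), (R2), and that $x^\sharp$ is not stationary on its face. Suppose that $\hat d^\top\nabla^2f(x^\sharp)\hat d>0$, or that $\delta_->\sqrt m\,(1-\sqrt\kappa)$. Then, for $\varepsilon$ small enough (independently of $M_0$), no run from $x^0$ has property (i) of Theorem 3.1.*

The proof uses a trace estimate of the kind introduced by Powell [11] and developed by Byrd and Nocedal [3]. Put $Q_k:=(d^k)^\top M_kd^k$, and note that

$$|R_k|\le C\|d^k\|^2/Q_k . \tag{4.1}$$

In this section constants may depend on the run.

**Lemma 4.1.** *Under the hypotheses of Theorem 4.1(i), let $x^\infty$ be the limit, and let $S_k$ be the trace of the restriction of $M_k$ to $T(x^\infty)$. Then $S_k\to\infty$ and, for large $k$,*

$$Q_kS_k\ge1/C,\qquad S_{k+1}\le(1/\kappa+o(1))S_k,\qquad S_{k+1}\le S_k\ \text{ if }R_k\ge-\kappa .$$

*In particular $R_k<-\kappa$ for infinitely many $k$.*

**Proof.** Write $T$ for $T(x^\infty)$, and let $\bar g:=g(x^\infty)_T\ne0$. By (2.4), $Q_k\to0$ and $\nu_k\to0$. By (2.3), $(M_kd^k)_T\to-\bar g$. The Cauchy–Schwarz inequality for the form $M_k$ gives

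$$\|(M_kd^k)_T\|^2\le Q_kS_k. \tag{4.2}$$

Hence $Q_kS_k\ge1/C$ and $S_k\to\infty$.

Since $y^k/\rho_k\to0$, we have $z^k_T/\rho_k=-(1-\theta_k)\bar g+o(1)$. Also $(s^k)^\top z^k\ge\kappa\rho_k^2Q_k$. Taking traces on $T$ in (2.2), we obtain

$$S_{k+1}-S_k\le\frac{\|\bar g\|^2}{Q_k}\Big(\frac{(1-\theta_k)^2}\kappa-1+o(1)\Big).$$

With (4.2) and $0\le\theta_k\le1$, this gives the second inequality. If $R_k\ge-\kappa$, then $1-\theta_k\le2\kappa/(1+\kappa)<\sqrt\kappa$, which gives the third. ∎

**Proof of Theorem 4.1.** (i) By Lemma 4.1, $\liminf Q_k^{1/k}\ge\kappa$. If $\limsup\|d^k\|^{1/k}<\sqrt\kappa$, then $R_k\to0$ by (4.1). This contradicts the last assertion of the lemma.

(ii) For small $\varepsilon$, the first two inequalities of (3.2) hold, and so does (3.3). Suppose that a run has property (i) of Theorem 3.1. Then $\|d^k\|\le Ct_k\to0$. If $\varepsilon$ is small, $x^\infty$ is not stationary on its face, so Lemma 4.1 applies.

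If the curvature at $x^\sharp$ is positive and $\varepsilon$ is small, then $R_k>0$ for all large $k$, contrary to the lemma.

Suppose now that $\delta_->\sqrt m(1-\sqrt\kappa)$. Choose $r_1$ and $\kappa_1$ with

$$1-\delta_-/\sqrt m<r_1,\qquad r_1^2<\kappa_1<\kappa.$$

For large $k$ we have $\rho_k=1$ by (3.3), and there are two cases.

- If $\nu_k=0$, then $Q_k=-(g^k)^\top d^k\ge ah_k$. By (4.1), $|R_k|\le Ch_k\le\kappa$, so $S_{k+1}\le S_k$. Also $t_{k+1}\le t_k$.
- If $\nu_k>0$, the ellipsoid constraint is active, so that $m(h_k/t_k)^2+O(t_k^2)=\delta_k^2$. Hence $t_{k+1}\le r_1t_k$, while $S_{k+1}\le S_k/\kappa_1$.

Let $j_k$ be the number of indices $i<k$ with $\nu_i>0$. Then $S_k\le C\kappa_1^{-j_k}$ and $t_k\le Cr_1^{j_k}$. As $S_k\to\infty$, we have $j_k\to\infty$. Therefore

$$|R_k|\le Ct_k^2S_k\le C(r_1^2/\kappa_1)^{j_k}\to0,$$

again contrary to Lemma 4.1. ∎

**Remark 4.1.** A simple safeguard prevents the failure. The proof of Theorem 2.1 in [2] shows that $\Delta_k\to0$ for arbitrary positive semidefinite $M_k$, and uses their boundedness only to obtain $M_kd^k\to0$. Suppose that, whenever $\|M_kd^k\|^4>\Delta_k$, we reset $M_k$ to $M_0$ and solve the subproblem once more. Each iteration then satisfies either $\|M_kd^k\|^4\le\Delta_k$ or $\|M_kd^k\|^2\le2\|M_0\|\Delta_k$. So $M_kd^k\to0$, and the conclusions of that theorem hold under its remaining hypotheses.
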